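\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A size-independent settling time for the projection neural network for $\ell_1$-regularized logistic regression on perturbed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main reason for solving optimization problems with recurrent neural networks is the hope that their settling time does not grow with the size of the problem. This paper proves such a bound for the projection neural network for $\ell_1$-regularized logistic regression. We take $n$ samples with arbitrary labels, $d=O(n)$ features, and any data matrix of spectral norm $O(\sqrt n)$, perturbed by independent Gaussian noise of fixed variance. For every regularization parameter of order at least $n^{-1/2}$, with exponentially small failure probability, the network reaches accuracy $\epsilon$ from any bounded initial state in time $O(\log(1/\epsilon))$. The constant does not depend on $n$ or $d$, and no sparsity or nondegeneracy of the solution is assumed. The same holds for every convex regularizer, provided that the minimizer has bounded norm. The proof rests on a size-independent quadratic growth bound that uses the saturation of the logistic loss. We show that this growth bound is false for least squares, and that its constant cannot be polynomial in the ratio of data to noise.
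\end{abstract}

\begin{IEEEkeywords}
logistic regression, $\ell_1$ regularization, projection neural network, smoothed analysis, quadratic growth.
\end{IEEEkeywords}

\section{Introduction}
Given samples $x_1,\dots,x_n$, which form the rows of $X\in\R^{n\times d}$, and labels $y\in\{0,1\}^n$, regularized logistic regression solves
\begin{align}\label{eq:problem}
\min_w\ F(w)=L(w)+g(w),
\end{align}
where
\begin{align}
L(w)=\frac1n\sum_{i=1}^n\ell\big((1-2y_i)x_i^Tw\big),\qquad \ell(s)=\log(1+e^s),
\end{align}
and $g$ is proper, closed and convex. The main example is $g(w)=\lambda\|w\|_1$. When $d>n$, neither term is then strongly convex, even locally.

Projection neural networks solve convex problems by letting a circuit relax to its equilibrium \cite{xia}. Mohammadi, Atashin and Tamburri \cite{source} gave such a network for the $\ell_1$ problem and proved that it converges from every initial state. They gave no rate, but observed in experiments that it stays fast as the data set grows. Whether the settling time is independent of the size is central to the use of these networks in real time.

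There are several ways to obtain a rate. Strong convexity gives exponential stability \cite{hj}. Quadratic growth of the objective is enough for linear convergence \cite{dl}. For the $\ell_1$ problem it follows from polyhedral error bounds \cite{tseng}, but with a Hoffman constant that can be arbitrarily bad. For the nuclear norm, error bounds can fail altogether without a complementarity condition \cite{zs}.

Size-independent estimates are known under statistical assumptions. Agarwal et al.\ \cite{anw} use restricted strong convexity and a structured target, and obtain linear convergence down to the statistical error. Balavoine et al.\ \cite{brr} analyze a network for sparse recovery under restricted isometry. Oymak et al.\ \cite{ors} treat constrained least squares with random designs, down to the noise level. Closest to this paper are the local strong convexity estimates for the Lasso with Gaussian designs \cite{bm,cmw}. They use the distribution of the design to show that the fraction of selected features per sample stays below one. For arbitrary data, the usual framework is smoothed analysis \cite{st}. In that framework, Li and Singer \cite{ls} bound the complexity of the Lasso path by a polynomial in the size.

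In this paper, we show that the logistic loss needs neither a statistical model nor an assumption on the number of selected features. The contributions are as follows.
\begin{itemize}
\item Let $d=O(n)$, and let $X$ be a Gaussian perturbation, of fixed variance, of any matrix of norm $O(\sqrt n)$. For every convex $g$, with exponentially small failure probability, $F$ has size-independent quadratic growth at any minimizer of bounded norm (Theorem~\ref{th:growth}).
\item For the $\ell_1$ problem with $\lambda$ of order at least $n^{-1/2}$, the norm bound is automatic on such data. The network of \cite{source} then settles in time $O(\log(1/\epsilon))$, and its discretization needs $O(nd\log(1/\epsilon))$ operations (Theorem~\ref{th:time}).
\item The growth bound fails for the squared loss, even with a residual bounded away from zero. For the logistic loss and general $g$, its constant is at least exponential in the squared ratio of data to noise (Proposition~\ref{pr:example}).
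\end{itemize}

The main step is Lemma~\ref{lm:flat}: at the minimizer, the regularizer is very unlikely to be flat in nearly $n$ directions. Its change of variables adapts the contact-set argument of Alexandrov, Bakelman and Pucci \cite{cc}. We also borrow Kac--Rice conditioning, used to prove local convexity in \cite{cfm}, the random-direction bound for inverse matrices of \cite{sst}, and the Gaussian rotation of Maurey and Pisier \cite{pisier}.

Section~\ref{sec:model} describes the network and the data. Section~\ref{sec:analysis} states and proves the main results. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes.

\section{The Neurodynamic Model}\label{sec:model}
\subsection{Basic Model}
Let $P_\Omega$ be the projection onto $\Omega=[-\lambda,\lambda]^d$, and let $\alpha>0$. The network of \cite{source} is
\begin{align}
\frac{dw}{dt}=-\alpha\Big(\nabla L(w)+P_\Omega\big(w-\nabla L(w)\big)\Big).
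\end{align}
Write $\operatorname{prox}_g(v)=\arg\min_w\{g(w)+\frac12\|w-v\|^2\}$. For $g=\lambda\|\cdot\|_1$ we have $\operatorname{prox}_g(v)=v-P_\Omega(v)$, so the network is a case of
\begin{align}\label{eq:network}
\frac{dw}{dt}=\alpha\big(p(w)-w\big),\qquad p(w)=\operatorname{prox}_g\big(w-\nabla L(w)\big).
\end{align}
The right-hand side is globally Lipschitz. The Euler discretization is
\begin{align}\label{eq:euler}
w(t+1)=w(t)+\alpha\big(p(w(t))-w(t)\big),\qquad t=0,1,\dots
\end{align}
For the $\ell_1$ problem, one step takes $O(nd)$ operations. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\subsection{Perturbed data}
\begin{Definition}
Let $K\ge2$. The data are \emph{$K$-perturbed} if $X=\bar X+\sigma G$, where $\bar X$ and $y$ are deterministic, $G$ has independent standard normal entries, and
\begin{align}
d\le Kn,\qquad \|\bar X\|\le K\sqrt n,\qquad 1/K\le\sigma\le1.
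\end{align}
The regularizer may depend on $\bar X$ and $y$, but not on $G$.
\end{Definition}

\begin{Remark}
The norm condition says that the second-moment matrix $\bar X^T\bar X/n$ has bounded eigenvalues. The matrix $\bar X$ may have any rank, it may have repeated columns, and the classes may be separable. The perturbation can represent measurement noise. Problem \eqref{eq:problem} and the network both use the perturbed matrix $X$.
\end{Remark}

\section{Convergence Analysis}\label{sec:analysis}
We first collect the standard facts that are needed.

\begin{Definition}
The \emph{Gaussian width} of a bounded set $U\subset\R^d$ is $\omega(U)=\E\sup_{u\in U}u^T\xi$, where $\xi$ is a standard normal vector.
\end{Definition}

\begin{Lemma}[\cite{vershynin,janson,anderson,krengel}]\label{lm:tools}
Let $\xi$ be a standard normal vector.
\begin{itemize}
\item[(a)] If $f$ is $l$-Lipschitz, then $\Pr\{f(\xi)-\E f(\xi)\ge s\}\le e^{-s^2/(2l^2)}$ for $s\ge0$. Also, $\E\|G\|\le\sqrt n+\sqrt d$.
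\item[(b)] A bounded set $U$ has a $\varrho$-net in $U$ with at most $\exp(C_0\omega(U)^2/\varrho^2)$ points, where $C_0$ is absolute.
\item[(c)] If $q$ is a polynomial of degree at most $m$, then $(\E q(\xi)^2)^{1/2}\le3^m\E|q(\xi)|$.
\item[(d)] For every fixed $v$, the variable $\|\xi+v\|$ stochastically dominates $\|\xi\|$.
\item[(e)] If $(Y_u)$ is a measurable, stationary, nonnegative process, then $\Pr\{\sup_{u>0}u^{-1}\int_0^uY_s\,ds>1\}\le\E Y_0$.
\end{itemize}
\end{Lemma}

We now state the main results.

\begin{Theorem}\label{th:growth}
For every $K\ge2$ there is $C=C(K)$ with the following property. Let the data be $K$-perturbed, and let $g$ be proper, closed and convex. With probability at least $1-Ce^{-n/C}$, every minimizer $w^*$ of $F$ with $\|w^*\|\le K$ satisfies
\begin{align}\label{eq:growth}
F(w)-F(w^*)\ge C^{-1}\min\big\{\|w-w^*\|^2,\|w-w^*\|\big\}\qquad\text{for all }w\in\R^d.
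\end{align}
\end{Theorem}

\begin{Theorem}\label{th:time}
For every $K\ge2$ there is $C=C(K)$ with the following property. Let the data be $K$-perturbed, and let $g=\lambda\|\cdot\|_1$ with $\lambda\ge1/(K\sqrt n)$. With probability at least $1-Ce^{-n/C}$, the minimizer $w^*$ is unique, and every trajectory of \eqref{eq:network} satisfies, for all $\epsilon\in(0,1)$,
\begin{align}\label{eq:time}
\|w(t)-w^*\|\le\epsilon\qquad\text{whenever}\qquad \alpha t\ge C\big(1+\|w(0)\|+\log(1/\epsilon)\big).
\end{align}
So does every trajectory of \eqref{eq:euler} with $\alpha\le1/(3K^2)$. For any other proper closed convex $g$, outside an event of probability $Ce^{-n/C}$, the same conclusions hold whenever $F$ has a minimizer of norm at most $K$.
\end{Theorem}

We prove Theorem~\ref{th:growth} first for smooth regularizers, with constants that do not depend on the regularizer. Lemmas~\ref{lm:regular}--\ref{lm:gap} bound the inverse Hessian at the minimizer. A maximal inequality then turns this bound into growth at all distances.

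\subsection{Normalization}
From now on, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. ``With high probability'' means with probability at least $1-Ce^{-cn}$. We may assume that $n$ exceeds any given constant.

Multiplying the $i$th row by $1-2y_i$ preserves the assumptions. Taking $\sigma w$ as the variable and enlarging $K$, we may also assume $\sigma=1$. Thus
\begin{align}
L(w)=\frac1n\sum_i\ell\big(\sqrt n(Aw)_i\big),\qquad A=\bar A+G/\sqrt n,\qquad\|\bar A\|\le K.
\end{align}
By Lemma~\ref{lm:tools}(a), $\|A-\bar A\|\le2K$ with high probability. Put $B=4K$, $R=K+2$ and $\cB=\{v:\|v\|<R\}$.

Until further notice, $g$ is a \emph{barrier}: it has domain $\cB$, it is $C^2$ with positive definite Hessian, and it tends to $+\infty$ at the boundary. The minimizer $w=w(A)$ is then unique and is a $C^1$ function of $A$. At this minimizer, define
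\begin{align}
&z=\sqrt nAw,\qquad \theta=\ell'(z)/\sqrt n,\qquad D=\operatorname{diag}\ell''(z),\cr
&\Lambda=\nabla^2g(w),\qquad H=\Lambda+A^TDA.
\end{align}
The optimality condition is $A^T\theta+\nabla g(w)=0$. We write $\hat v=v/\|v\|$ for $v\ne0$, and $Q=I-\hat w\hat w^T$.

Let $\e=(1,\dots,1)^T/\sqrt n$, and split
\begin{align}
A=A_0+\e\zeta^T,\qquad \zeta=A^T\e,\qquad \zeta_0=\zeta-\E\zeta.
\end{align}
Then $\zeta_0\sim N(0,I/n)$ is independent of $A_0$, and $z_i=\sqrt n(A_0w)_i+\zeta^Tw$. We have $w=0$ only if $\zeta=-2\nabla g(0)$, which has probability zero. If $\|A\|\le B$, then at least half of the $|z_i|$ are at most $2BR$, so
\begin{align}\label{eq:beta}
\beta:=\e^T\theta\ge\beta_0:=\tfrac12\ell'(-2BR).
\end{align}
Differentiating the optimality condition with $A_0$ fixed gives
\begin{align}\label{eq:derivative}
\frac{\partial w}{\partial\zeta}=-H^{-1}\big(\beta I+A^TD\e\,w^T\big).
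\end{align}

\subsection{Curvature along the weight vector}
\begin{Lemma}\label{lm:regular}
There are constants $\kappa,\delta\in(0,1)$ with the following property. Call a matrix $A$ \emph{regular} if
\begin{align}\label{eq:regular}
\|A-\bar A\|<3K\qquad\text{and}\qquad\|D^{1/2}Aw\|>\kappa\|w\|.
\end{align}
With high probability, every $A'$ with $\|A'-A\|\le\delta$ and $w(A')\ne0$ is regular.
\end{Lemma}

\begin{IEEEproof}
Let $\delta\le1/32$ be chosen below. Put $g_\zeta(v)=g(v)+\zeta^Tv/2$ and
\[
U=\{\hat v: v\in\cB\setminus\{0\},\ \|\nabla g_\zeta(v)\|\le\delta\}.
\]
This set depends only on $\zeta$. We first show that it is empty or has small width. For real $r$, let
\[
\Gamma_r(\zeta)=\sup_{v\in\cB\setminus\{0\}}\frac{r-g_\zeta(v)}{\|v\|}.
\]
This function is identically $+\infty$ if $r>g(0)$. Otherwise it is finite and $\frac12$-Lipschitz. Its mean is nondecreasing and left-continuous in $r$, and tends to $-\infty$ as $r\to-\infty$. Hence there is a largest $r_*$ with $\E\Gamma_{r_*}\le2\delta$.

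Let $r(\zeta)=\min_v\{g_\zeta(v)+\delta\|v\|\}$. If $r(\zeta)\ge r$, then $\Gamma_r(\zeta)\le\delta$. For each $r>r_*$, this has probability at most $e^{-2\delta^2n}$ by Lemma~\ref{lm:tools}(a). Letting $r\downarrow r_*$, we find that $r(\zeta)\le r_*$ with high probability.

If $\|\nabla g_\zeta(v)\|\le\delta$, convexity gives $g_\zeta(v)-\delta\|v\|\le r(\zeta)$. Let $\zeta_1$ be an independent copy of $\zeta_0$. When $r(\zeta)\le r_*$ and $U\neq\emptyset$, we obtain
\begin{align}\label{eq:width}
\E_{\zeta_1}\Gamma_{r_*}(\zeta+\sqrt\delta\,\zeta_1)\ge-\delta+\frac{\sqrt\delta}{2\sqrt n}\,\omega(U).
\end{align}
The left side is $\frac12$-Lipschitz in $\zeta$. Its mean is at most $2\delta+\delta\sqrt K/4$, because $\zeta_0+\sqrt\delta\,\zeta_1$ has the law of $\sqrt{1+\delta}\,\zeta_0$. With high probability it exceeds its mean by at most $\delta$, and then $\omega(U)\le(8+K)\sqrt{\delta n}$.

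Now condition on $\zeta$. For a fixed unit vector $u$, the entries of $\sqrt nAu$ are distributed as $m_i+\xi_i-\bar\xi$. Here the $m_i$ are fixed, $\xi$ is standard normal, and $\bar\xi$ is the average of its entries. We have $\Pr\{|m_i+\xi_i|\le1/2\}<0.4$ and $\Pr\{|\bar\xi|>1/4\}\le2e^{-n/32}$. By Hoeffding's inequality, at least $n/2$ entries have modulus at least $1/4$, except with probability $3e^{-n/50}$.

Choose $\delta$ so small that Lemma~\ref{lm:tools}(b) gives a $1/(32B)$-net of $U$ with at most $e^{n/100}$ points. With high probability, the preceding property holds on the net, and $\|A-\bar A\|\le2K$. If $u'\in U$, $u$ is its nearest net point and $\|A'-A\|\le\delta$, then $\|A'u'-Au\|\le1/16$. Hence at least $n/4$ entries of $\sqrt nA'u'$ have modulus at least $1/8$.

Let $w\neq0$, $z$ and $\theta$ belong to such a matrix $A'$. By optimality,
\[
\|\nabla g_\zeta(w)\|\le B\|\theta-\e/2\|+\delta/2.
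\]
If $\|\theta-\e/2\|\le\delta/(2B)$, then $\hat w\in U$, so $|z_i|\ge\|w\|/8$ for at least $n/4$ indices. Otherwise, the numbers $(\ell'(z_i)-1/2)^2\le\min\{1,z_i^2\}$ have average at least $c$, so $|z_i|\ge c\ge c\|w\|/R$ for at least $cn$ indices. In both cases, at least half of these indices also have $|z_i|\le C$, since $\|z\|^2\le nB^2R^2$. Therefore $\|D^{1/2}A'w\|^2=n^{-1}\sum_i\ell''(z_i)z_i^2\ge c\|w\|^2$.
\end{IEEEproof}

\subsection{Flat directions of the regularizer}
The next lemma uses the fact that $\ell$ is increasing.

\begin{Lemma}\label{lm:transport}
Fix $A_0$. Let $\psi:\R^d\to\R$ be positively homogeneous of degree one and $C^2$ away from the origin. Let $\mathcal C_\psi$ be the event that $w\ne0$ and $\psi(v)\ge\nabla\psi(w)^Tv$ for all $v$. Put
\begin{align}\label{eq:J}
J_\psi=\det\big(I+\beta H^{-1}\nabla^2\psi(w)\big)\exp\Big(n\zeta_0^T\nabla\psi(w)-\frac n2\|\nabla\psi(w)\|^2\Big).
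\end{align}
Then $\E_\zeta[J_\psi\ind_{\mathcal C_\psi}]\le1$.
\end{Lemma}

\begin{IEEEproof}
Let $T(\zeta)=\zeta-\nabla\psi(w)$. On $\mathcal C_\psi$ we have $T(\zeta)^Tv+\psi(v)\ge\zeta^Tv$ for all $v$, with equality at $v=w$ by Euler's identity. Since $\ell$ is increasing, the function
\[
v\mapsto\frac1n\sum_i\ell\big(\sqrt n(A_0v)_i+T(\zeta)^Tv+\psi(v)\big)+g(v)
\]
lies above $F$ and agrees with it at $w$. Its unique minimizer is therefore $w$. Thus $T(\zeta)$ determines $w$, and hence $\zeta$. So $T$ is injective on $\mathcal C_\psi$.

Homogeneity gives $w^T\nabla^2\psi(w)=0$. By \eqref{eq:derivative} and the identity $\det(I+MN)=\det(I+NM)$, the Jacobian determinant of $T$ is the determinant in \eqref{eq:J}. It is positive on $\mathcal C_\psi$, where $\nabla^2\psi(w)\succeq0$. The exponential in \eqref{eq:J} is the ratio of the densities of $\zeta$ at $T(\zeta)$ and at $\zeta$. By the area formula, the expectation equals the probability of the set $T(\mathcal C_\psi)$.
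\end{IEEEproof}

We next use the decay of $\ell''$. Below, $Z$ is a standard normal variable and $\eta=\sqrt nA_0\zeta_0$.

\begin{Lemma}\label{lm:flat}
There are constants $k,\iota,a,b>0$, with $\E(B|Z|-k)_+\le\iota$, that have the following property. Call $A$ \emph{good} if it is regular and
\begin{align}\label{eq:good}
\frac1n\sum_i(|\eta_i|-k)_+\le3\iota.
\end{align}
Let $\cF$ be the span of the eigenvectors of $\Lambda$ with eigenvalue at most $b$. Then
\begin{align}\label{eq:flat}
\E\big[\|H^{-1}\|\,\ind\{A\text{ is good},\ \dim\cF\ge(1-a)n\}\big]\le Ce^{-cn}.
\end{align}
\end{Lemma}

\begin{IEEEproof}
We will take $a\le1/4$ and $b\le1$. We construct at most $C$ functions $\psi$, depending only on $A_0$. At every point of the event in \eqref{eq:flat}, one of them will satisfy $\mathcal C_\psi$ and
\begin{align}\label{eq:goal}
J_\psi\ge c\,\|H^{-1}\|\,e^{cn}.
\end{align}
Summing Lemma~\ref{lm:transport} over these functions then proves \eqref{eq:flat}.

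Put $S=\beta\nabla^2\psi(w)$, and let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $H^{-1}S$. Our choices will satisfy $S\succeq cQ$. This implies that all $\nu_j\ge0$ and that
\begin{align}\label{eq:top}
1+\nu_1\ge c\|H^{-1}\|.
\end{align}
To see \eqref{eq:top}, we may assume $\|H^{-1}\|\ge4/\kappa^2$. Let $v$ be a unit eigenvector for the least eigenvalue of $H$. Regularity gives
\[
\kappa(1-\|Qv\|)\le\kappa|\hat w^Tv|\le\|D^{1/2}Av\|+B\|Qv\|\le\kappa/2+B\|Qv\|.
\]
Thus $\|Qv\|\ge c$, and $\nu_1\ge v^TSv/v^THv\ge c\|H^{-1}\|$. It remains to obtain the factor $e^{cn}$ in \eqref{eq:goal} from the other eigenvalues.

\emph{Small weights.} Let $\rho=\beta_0e^{-2B-3}/(B^2+1)$, and suppose $\|w\|\le\rho$. Take $\psi(v)=\|v\|$. Then $\mathcal C_\psi$ holds and $S=\beta Q/\|w\|$. The space $\cF\cap w^\perp$ has dimension at least $n/2+2$, and on it $v^THv\le(B^2+1)\|v\|^2$. By the min-max principle, at least $n/2$ eigenvalues after $\nu_1$ are at least $e^{2B+3}$. The exponential in \eqref{eq:J} is at least $e^{-(B+1/2)n}$, because $\|\zeta_0\|\le B$. This proves \eqref{eq:goal}.

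\emph{Weights with $\|w\|>\rho$.} Put $s_i=\sqrt n(A_0\hat w)_i=z_i/\|w\|-\zeta^T\hat w$. The function $(1+s^2)\ell''(s)$ is bounded. Together with \eqref{eq:beta}, this gives a constant $C_1$ such that
\[
2\|w\|(1+s_i^2)\ell''(z_i)\le C_1\beta\qquad\text{for all }i.
\]
Define
\[
\varphi(s)=\exp\big(C_1k(\arctan s-\pi/2)\big),\qquad \iota=\tfrac18ke^{-\pi C_1k}.
\]
Gaussian tails decay faster than exponentially, so we can fix $k\ge1$ with $\E(B|Z|-k)_+\le\iota\le1$. Writing $\varphi_i=\varphi(s_i)$, we have
\begin{align}\label{eq:phi}
8\iota/k\le\varphi_i\le1,\qquad \frac{\beta}{\|w\|}\varphi'(s_i)\ge2k\varphi_i\,\ell''(z_i).
\end{align}
Set
\[
\gamma_0=\frac{\iota}{2B},\qquad a=\frac{\iota}{4k},\qquad b=\frac{\beta_0\gamma_0}{2kR},\qquad \tau=\frac{\iota}{2k^2+(B+1)^2}.
\]
Let $\chi(s)=\int_0^s\varphi$. For real $r$, define
\[
h(u)=r+\frac1n\sum_i\chi\big(\sqrt n(A_0u)_i\big),\qquad \psi(v)=\tau\|v\|h(\hat v),\qquad\psi(0)=0,
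\]
and put $\gamma=h(\hat w)-\hat w^T\nabla h(\hat w)$. Since $|\chi(s)-s\varphi(s)|\le|s|$, we have $|\gamma-r|\le B$. Hence some $r$ in the finite grid $\gamma_0\mathbb Z\cap[-B-1,B+1]$ gives $\gamma_0\le\gamma\le2\gamma_0$. We use this $r$. Differentiation gives
\begin{align}\label{eq:psi}
\nabla\psi(w)&=\tau\big(\nabla h(\hat w)+\gamma\hat w\big),\qquad \nabla h(\hat w)=A_0^T(\varphi_i)_i/\sqrt n,\cr
S&=\frac{\tau\beta}{\|w\|}\,Q\big(A_0^T\operatorname{diag}(\varphi'(s_i))A_0+\gamma I\big)Q\succeq cQ.
\end{align}
Since $h$ is convex and $\gamma\ge0$, we have $\psi(v)\ge\tau(\nabla h(\hat w)^Tv+\gamma\|v\|)\ge\nabla\psi(w)^Tv$. Thus $\mathcal C_\psi$ holds.

Let $m=\lfloor an\rfloor+2$. The space $\cF_0=\cF\cap w^\perp\cap\zeta^\perp$ has dimension at least $n-m$, and $A_0=A$ on it. For $v\in\cF_0$, equations \eqref{eq:phi} and \eqref{eq:psi} give
\begin{align*}
v^TSv&\ge2k\tau\Big(\sum_i\varphi_i\ell''(z_i)(Av)_i^2+b\|v\|^2\Big),\\
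v^THv&\le\sum_i\ell''(z_i)(Av)_i^2+b\|v\|^2.
\end{align*}
Number the samples so that $\varphi_1\ge\dots\ge\varphi_n$, and let $1\le j\le n-m$. The vectors $v\in\cF_0$ with $(Av)_i=0$ for all $i>j+m$ form a space of dimension at least $j$. By the min-max principle, $\nu_j\ge2k\tau\varphi_{j+m}$. Using $\log(1+s)\ge s-s^2/2$, and $2k(m+1)\le\iota n$ for large $n$, we obtain
\begin{align}\label{eq:gain}
\sum_{j\ge2}\log(1+\nu_j)\ge2k\tau\sum_i\varphi_i-\tau\iota n-2k^2\tau^2n.
\end{align}
Next, $\gamma\|\zeta_0\|\le\iota$ and $\|\nabla\psi(w)\|\le\tau(B+1)$. Hence
\begin{align}\label{eq:cost}
n\zeta_0^T\nabla\psi(w)-\frac n2\|\nabla\psi(w)\|^2\ge\tau\sum_i\eta_i\varphi_i-\tau\iota n-(B+1)^2\tau^2n.
\end{align}
Finally, \eqref{eq:phi} gives $\varphi_i(2k+\eta_i)\ge8\iota-(|\eta_i|-k)_+$. By \eqref{eq:good}, the sum of these terms is at least $5\iota n$. The right sides of \eqref{eq:gain} and \eqref{eq:cost} therefore add up to at least $2\tau\iota n$. With \eqref{eq:top}, this proves \eqref{eq:goal}.
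\end{IEEEproof}

\subsection{The Hessian at the minimizer}
When there are fewer flat directions, the loss supplies curvature in all of them.

\begin{Lemma}\label{lm:gap}
There is a constant $M$ such that, for large $n$,
\begin{align}\label{eq:gap}
\E\big[\|H^{-1}\|\,\ind\{\|H^{-1}\|>M,\ A\text{ is regular},\ \dim\cF<(1-a)n\}\big]\le e^{-n}.
\end{align}
\end{Lemma}

\begin{IEEEproof}
Regard $(w,z)\in\cB\times\R^n$ as free variables, with $\theta,D,\Lambda,\cF,H$ defined from $(A,w,z)$ as before. Let $\mathcal O$ be the open set of triples satisfying
\begin{gather*}
\|(A-\bar A)w\|<3K\|w\|,\qquad\|(A-\bar A)^T\theta\|<3K\|\theta\|,\qquad\|z\|<(BR+1)\sqrt n,\\
\|D^{1/2}Aw\|>\kappa\|w\|,\qquad\dim\cF<(1-a)n.
\end{gather*}
These conditions involve $A$ only through $Aw$ and $A^T\theta$. Put $\Xi=\|H^{-1}\|\ind\{\|H^{-1}\|>M\}\ind_{\mathcal O}$.

\emph{A conditional estimate.} Fix $(w,z)$, and condition on values of $Aw$ and $A^T\theta$ for which $\mathcal O$ holds. Write $\E'$ for the conditional expectation. The conditional law of $A$ is that of
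\[
Y+(I-\hat\theta\hat\theta^T)GQ/\sqrt n,
\]
where $Y$ is fixed and $\|Y\|\le7K$.

At least $(1-a/2)n$ indices have $|z_i|\le C$. Let $\cV$ consist of the vectors supported on these indices and orthogonal to $\theta$ and $Aw$. Let $N$ be the restriction of $\sqrt nA$ to $Q\cF$, followed by the projection onto $\cV$. In orthonormal bases, $N$ has independent normal entries of variance one. It has $q=\dim Q\cF$ columns, and $m:=\dim\cV-q+1\ge an/4$ for large $n$. Let $s_*$ be the least singular value of $N/\sqrt n$, with $s_*=\infty$ if $q=0$.

Suppose $v^THv\le1$. Write $v=v_\cF+v_2$ with $v_\cF\in\cF$ and $v_2\perp\cF$, and put $v_1=Qv_\cF$. Then
\begin{align*}
\|v_2\|&\le b^{-1/2},&\|D^{1/2}Av_\cF\|&\le1+b^{-1/2}\|A\|,\\
\|v_1\|&\le Cs_*^{-1}\|D^{1/2}Av_\cF\|,&\kappa|\hat w^Tv_\cF|&\le\|D^{1/2}Av_\cF\|+\|A\|\|v_1\|.
\end{align*}
The third bound uses $\cV\perp Aw$ and $\ell''(z_i)\ge c$ on the chosen indices. It follows that
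\begin{align}\label{eq:inverse}
\|H^{-1}\|\le C(1+\|A\|)^4(1+s_*^{-2}).
\end{align}

Let $j=\lfloor an/32\rfloor$, so that $2j\le m/4$, and suppose $q\ge1$. For a fixed unit vector $u\in\R^q$, the number $1/(u^T(N^TN)^{-1}u)$ is the squared distance from $Nu$ to the independent subspace $N(u^\perp)$. By Lemma~\ref{lm:tools}(d), it dominates a $\chi^2_m$ variable. Therefore
\[
\E'\big(u^T(N^TN)^{-1}u\big)^{2j}\le\prod_{l=1}^{2j}(m-2l)^{-1}\le(2/m)^{2j}.
\]
For $u$ uniform on the unit sphere of $\R^q$,
\[
\E u_1^{4j}=\prod_{l=0}^{2j-1}\frac{2l+1}{q+2l}\ge\frac{(2j)!}{(2n)^{2j}}\ge c^j.
\]
Averaging the previous bound over $u$, and keeping only the top eigenvalue of $(N^TN)^{-1}$, gives $\E's_*^{-4j}\le C^j$. Lemma~\ref{lm:tools}(a) gives $\E'(1+\|A\|)^{8j}\le C^j$. By \eqref{eq:inverse} and the Cauchy--Schwarz inequality, $\E'\|H^{-1}\|^j\le C^j$.

Now $\det H=\det\Lambda\,\det(I_n+DA\Lambda^{-1}A^T)$ is a positive polynomial in $A$ of degree at most $2n$. By Lemma~\ref{lm:tools}(c) and the Cauchy--Schwarz inequality,
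\begin{align}\label{eq:fiber}
\E'[\Xi\det H]\le9^n\big(C^jM^{2-j}\big)^{1/2}\,\E'\det H\le e^{-n}\,\E'\det H,
\end{align}
provided that the constant $M$ is large enough.

\emph{Removing the conditioning.} For $f\in\R^d$ and $s\in\R^n$, let $w_{f,s}$ minimize
\[
\frac1n\sum_i\ell\big(\sqrt n(Av)_i+s_i\big)+g(v)-f^Tv,
\]
and let $z_{f,s}=\sqrt nAw_{f,s}+s$. For fixed $A$, this defines a $C^1$ bijection onto $\cB\times\R^n$. Its inverse is
\[
(w,z)\mapsto\big(A^T\theta+\nabla g(w),\ z-\sqrt nAw\big),
\]
whose Jacobian determinant is $\det H$. For any probability density $\pi$, we therefore have
\[
\E\int\Xi(A,w_{f,s},z_{f,s})\,\pi(f,s)\,df\,ds
=\int\E\big[\Xi\det H\ \pi(A^T\theta+\nabla g(w),z-\sqrt nAw)\big]\,dw\,dz.
\]
The factor $\pi$ depends on $A$ only through $Aw$ and $A^T\theta$. With $1$ in place of $\Xi$, both sides equal $1$. By \eqref{eq:fiber}, the displayed expression is thus at most $e^{-n}$.

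Let $\pi$ be uniform on a ball that shrinks to the origin. Since $\Xi$ is lower semicontinuous, Fatou's lemma gives $\E\,\Xi(A,w_{0,0},z_{0,0})\le e^{-n}$. This implies \eqref{eq:gap}.
\end{IEEEproof}

\subsection{Quadratic growth}
\begin{IEEEproof}[Proof of Theorem~\ref{th:growth}]
First let $g$ be a barrier. Put
\[
Y(A)=\|H^{-1}\|\,\ind\{\|H^{-1}\|>M,\ A\text{ is good}\}.
\]
Lemmas~\ref{lm:flat} and~\ref{lm:gap} give $\E Y(A)\le Ce^{-cn}$. With an independent copy $\zeta_1$ of $\zeta_0$, define
\[
\zeta(u)=\E\zeta+\zeta_0\cos u+\zeta_1\sin u,\qquad A(u)=A_0+\e\zeta(u)^T.
\]
The process $A(u)$ is stationary, and $A(0)=A$.

Given $A_0$ with $\|A_0\|\le B$, the left side of \eqref{eq:good} has mean at most $\iota$ and is $B$-Lipschitz in $\zeta_0$. With high probability it is therefore at most $2\iota$ at $u=0$. Also, almost surely $w(A(u))\ne0$ for almost every $u$. Combine these facts with Lemmas~\ref{lm:regular} and~\ref{lm:tools}(e). There are constants $u_0,c_1>0$ and an event $\mathcal G$, of probability at least $1-Ce^{-c_1n}$, on which:
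\begin{itemize}
\item $\|A-\bar A\|\le2K$ and $\|\zeta_1\|\le2K$;
\item $A(u)$ is good for almost every $u\in[0,u_0]$;
\item $\int_0^uY(A(s))\,ds\le u$ for all $u>0$.
\end{itemize}

With $A_0$ fixed, let $\Phi(\zeta)$ be the minimum of $F$. Then $\nabla\Phi=\beta w$, which is $C^1$. By \eqref{eq:derivative}, $\|\nabla^2\Phi\|\le C(1+\|H^{-1}\|)$ whenever $\|A\|\le B$. On $\mathcal G$, the second derivative of $\Phi(\zeta(u))$ is thus at least $-C(1+M+Y(A(u)))$ for almost every $u\in[0,u_0]$. Integrating twice gives
\begin{align}\label{eq:lower}
\Phi(\zeta(u))\ge F(w)+u\beta\,\zeta_1^Tw-Cu^2\qquad(0\le u\le u_0).
\end{align}
Here and below, $F$, $w$ and $\beta$ refer to $u=0$.

Fix $v\in\cB$. Put $\Delta=F(v)-F(w)$ and $\beta_v=n^{-1}\sum_i\ell'(\sqrt n(Av)_i)$. Since $0\le\ell''\le1/4$,
\[
(\beta_v-\beta)^2\le L(v)-L(w)-\nabla L(w)^T(v-w)\le\Delta.
\]
Replacing $\zeta$ by $\zeta(u)$ adds the same number to every argument of $\ell$ in $L(v)$. This number is $u\zeta_1^Tv$, up to an error of at most $Cu^2$. Evaluating the new objective at $v$, and using $Cu\sqrt\Delta\le\Delta+C^2u^2$, gives
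\[
\Phi(\zeta(u))\le F(w)+2\Delta+u\beta\,\zeta_1^Tv+Cu^2.
\]
Comparison with \eqref{eq:lower} shows that, on $\mathcal G$,
\begin{align}\label{eq:comparison}
2\big(F(v)-F(w)\big)\ge u\beta\,\zeta_1^T(w-v)-Cu^2\qquad(v\in\cB,\ 0\le u\le u_0).
\end{align}

By Markov's inequality, with high probability $A$ satisfies $\Pr\{\mathcal G^c\mid A\}\le e^{-c_1n/2}$. Fix such an $A$ and any $v\in\cB$. The event
\[
\zeta_1^T(w-v)\ge\tfrac12\sqrt{c_1}\,\|w-v\|
\]
has probability at least $e^{-c_1n/4}$ for large $n$, so it meets $\mathcal G$. Use \eqref{eq:comparison} at a point of the intersection, with $u=c\|w-v\|$ and $c$ small. By \eqref{eq:beta}, we obtain
\begin{align}\label{eq:barriergrowth}
F(v)-F(w)\ge c\|v-w\|^2\qquad\text{for all }v\in\cB.
\end{align}

Finally, let $g$ be proper, closed and convex. Its Moreau envelopes $m_j(v)=\min_x\{g(x)+j\|x-v\|^2\}$ are finite and convex, and they increase pointwise to $g$. Mollify $m_j$ with error at most $1/j$ on $\cB$, and add $j^{-1}(R^2-\|v\|^2)^{-1}$. This gives barriers $g_j$ that converge pointwise to $g$ on $\cB$.

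No constant above depends on the barrier. By Fatou's lemma, with high probability \eqref{eq:barriergrowth} holds for $L+g_j$ for infinitely many $j$. Along a further subsequence, the minimizers $w_j$ converge to some $\bar w$. Since $g_j\ge m_l-1/j$ for $j\ge l$, we have $\liminf g_j(w_j)\ge g(\bar w)$. Therefore
\[
F(v)\ge F(\bar w)+c\|v-\bar w\|^2\qquad(v\in\cB).
\]
If $w^*$ minimizes $F$ and $\|w^*\|\le K$, taking $v=w^*$ shows that $\bar w=w^*$. This proves \eqref{eq:growth} within distance one of $w^*$. Convexity gives it at larger distances.
\end{IEEEproof}

\subsection{Settling time}
\begin{IEEEproof}[Proof of Theorem~\ref{th:time}]
We first bound the minimizers of the $\ell_1$ problem. We use the normalized variables, which preserve the lower bound on $\lambda$. Let $h(u)=n^{-1}\sum_i(\sqrt n(Au)_i)_+$. Minimizers exist by coercivity, and $F(w^*)\le F(0)<1$ gives
\begin{align}\label{eq:apriori}
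\|w^*\|_1\le K\sqrt n,\qquad h(w^*)\le1.
\end{align}
For a fixed unit vector $u$, at least half of the entries of $\sqrt n\bar Au$ are at least $-2K$. Hence $\E h(u)\ge3c_2$, where $c_2=\E(Z-2K)_+/6$. By Lemma~\ref{lm:tools}(a), $h(u)\ge2c_2$ except with probability $e^{-c_2^2n/2}$.

Let $U=\{u:\|u\|=1,\ \|u\|_1\le K\sqrt n/R_1\}$. Splitting each Gaussian coordinate at a level $s>0$ gives
\[
\omega(U)/\sqrt n\le sK/R_1+\big(K\,\E(|Z|-s)_+^2\big)^{1/2}.
\]
Choose $s$, and then $R_1>1/c_2$, so large that $U$ has a $(c_2/B)$-net with at most $e^{c_2^2n/4}$ points. Since $h$ is $\|A\|$-Lipschitz, $h\ge c_2$ on $U$ with high probability. If $\|w^*\|\ge R_1$, then $w^*/\|w^*\|\in U$ and $h(w^*)>1$, contrary to \eqref{eq:apriori}. Thus $\|w^*\|<R_1$.

Return to the original variables, and apply Theorem~\ref{th:growth} with a larger $K$ if necessary. In all cases of Theorem~\ref{th:time}, we may now assume \eqref{eq:growth} and $\|w^*\|\le C$. In particular, the minimizer is unique. We may also assume $\|X\|\le3K\sqrt n$, so that $\nabla L$ is Lipschitz with constant $l=9K^2/4$.

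We use the Lyapunov function of \cite{source}, which also appears in \cite{aa}. Define the nonnegative functions
\begin{align*}
E_L(w)&=L(w)-L(w^*)-\nabla L(w^*)^T(w-w^*),\\
E_g(w)&=g(w)-g(w^*)+\nabla L(w^*)^T(w-w^*),\\
V(w)&=\tfrac12\|w-w^*\|^2+E_L(w).
\end{align*}
Then $\frac12\|w-w^*\|^2\le V(w)\le\frac{1+l}2\|w-w^*\|^2$. Write $p=p(w)$ and $q=\nabla L(w)-\nabla L(w^*)$. Since $w-\nabla L(w)-p\in\partial g(p)$, we have $(w-p-q)^T(p-w^*)\ge E_g(p)$. Hence
\begin{align}\label{eq:descent}
\nabla V(w)^T(p-w)&=-(w-p-q)^T(p-w^*)-\|p-w\|^2-q^T(w-w^*)\cr
&\le-W,
\end{align}
where $W=E_g(p)+\|p-w\|^2+E_L(w)$.

Smoothness gives $\|q\|^2\le2lE_L(w)$, and so $E_L(p)\le2E_L(w)+l\|p-w\|^2$. It follows that $F(p)-F(w^*)=E_L(p)+E_g(p)\le CW$. Apply \eqref{eq:growth} at $p$, and use $\|w-w^*\|\le\|p-w^*\|+\sqrt W$. This gives $W\ge c\min\{V,\sqrt V\}$. Along \eqref{eq:network}, therefore,
\begin{align}
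\frac{dV}{dt}\le-c\alpha\min\{V,\sqrt V\}.
\end{align}
So $\sqrt V$ falls at speed at least $c\alpha/2$ until $V\le1$, and afterwards $V$ decays exponentially at rate at least $c\alpha$. This proves \eqref{eq:time}.

For \eqref{eq:euler}, the gradient of $V$ is $(1+l)$-Lipschitz and $\alpha(1+l)\le1$. By \eqref{eq:descent}, each step decreases $V$ by at least $\alpha W/2$, and the same conclusion follows.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
Without the perturbation, two equal columns can make the minimizer non-unique, so \eqref{eq:growth} fails. This section shows that the choice of loss and the size of the perturbation also matter.

\begin{Proposition}\label{pr:example}
Let $d=n+1$, $\sigma=1$, $y=0$ and $\bar X=K\sqrt n\,[\,I\ \ 0\,]$. Let $g(w)=-\frac{K}{2\sqrt n}\sum_{i\le n}w_i$ if $0\le w_{n+1}\le1$, and $g(w)=+\infty$ otherwise. Consider either of two cases:
\begin{itemize}
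\item[(a)] $\ell$ is replaced by the squared loss $\frac12(s+\frac12)^2$, and $K=6$;
\item[(b)] $\ell$ is the logistic loss, and $K\ge C_2\sqrt{\log n}$ for a large absolute constant $C_2$.
\end{itemize}
For large $n$, with probability at least $1/2$, there are a minimizer $w^*$ and a point $w$ with
\[
\|w^*\|\le3,\qquad\|w-w^*\|\ge1,\qquad F(w)-F(w^*)\le3/\sqrt n.
\]
\end{Proposition}

\begin{IEEEproof}
Write $A=X/\sqrt n=[\,A_1\ \ v\,]$. With probability tending to one, $\|A_1-KI\|\le3$ and $\|v\|\le2$. Put $\theta=\frac K2A_1^{-T}\e$. Then
\[
\|A_1^{-1}\|\le2/K,\qquad\|\theta-\e/2\|\le3/K,\qquad1/3\le\|\theta\|\le1.
\]
In the variables $x=Aw\in\R^n$ and $s=w_{n+1}\in[0,1]$,
\[
F=\frac1n\sum_i\ell(\sqrt nx_i)-\theta^Tx+(\theta^Tv)s.
\]
In case (a), the minimum over $x$ is attained at $x^*=\theta-\e/2$. The normalized residual is $\theta$, which is bounded away from zero.

In case (b), the law of $\theta-\e/2$ is invariant under rotations that fix $\e$. With probability tending to one, all entries of $\sqrt n(\theta-\e/2)$ are therefore $O(\sqrt{\log n}/K)$. For large $C_2$, we get $\sqrt n\theta_i\in[1/4,3/4]$ for all $i$. The equations $\ell'(\sqrt nx_i^*)=\sqrt n\theta_i$ then have a solution with $\|x^*\|\le\log3$.

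In both cases, the segment $(A_1^{-1}(x^*-sv),s)$, $0\le s\le1$, lies in the ball of radius $3$, and one endpoint minimizes $F$. The endpoints are at distance at least one, and their values differ by $|\theta^Tv|$. Since $v\sim N(0,I/n)$ is independent of $\theta$, this difference is at most $3/\sqrt n$ with probability at least $0.99-o(1)$.
\end{IEEEproof}

Case (a) shows that Theorem~\ref{th:growth} is false for least squares. In case (b), take $n=\lfloor\exp(K^2/C_2^2)\rfloor$. The constant of Theorem~\ref{th:growth} must then satisfy $C\ge\sqrt n/3$ or $Ce^{-n/C}\ge1/2$. For large $K$, either inequality gives $C(K)\ge e^{c_0K^2}$ with an absolute $c_0>0$.

\section{Conclusion}\label{sec:conclusion}
This paper showed that the projection neural network for $\ell_1$-regularized logistic regression has a size-independent settling time on $K$-perturbed data, with high probability, for every $\lambda\ge1/(K\sqrt n)$. The same holds for every convex regularizer when the minimizer has bounded norm. The reason is that the saturating loss keeps the number of flat directions of the regularizer a fixed fraction below the number of samples.

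The constants from the proof are very large, so the results describe scaling and do not predict running times at practical sizes. Proposition~\ref{pr:example} rules out a polynomial growth constant for general regularizers, but the best constant for the $\ell_1$ penalty remains to be found.

Other open cases are non-Gaussian perturbations and an unperturbed bias term. The regime $d/n\to\infty$ is of particular interest, because there the discretization needs small steps while the continuous network has no step-size restriction.

\begin{thebibliography}{99}
\bibitem{xia} Y. Xia, H. Leung, and J. Wang, ``A projection neural network and its application to constrained optimization problems,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 49, 2002.
\bibitem{source} M. Mohammadi, A. A. Atashin, and D. A. Tamburri, ``An efficient projection neural network for $\ell_1$-regularized logistic regression,'' arXiv:2105.05449, 2021.
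\bibitem{hj} S. Hassan-Moghaddam and M. R. Jovanovi\'c, ``Proximal gradient flow and Douglas--Rachford splitting dynamics: Global exponential stability via integral quadratic constraints,'' \emph{Automatica}, vol. 123, 2021.
\bibitem{dl} D. Drusvyatskiy and A. S. Lewis, ``Error bounds, quadratic growth, and linear convergence of proximal methods,'' \emph{Math. Oper. Res.}, vol. 43, 2018.
\bibitem{tseng} P. Tseng, ``Approximation accuracy, gradient methods, and error bound for structured convex optimization,'' \emph{Math. Program.}, vol. 125, 2010.
\bibitem{zs} Z. Zhou and A. M.-C. So, ``A unified approach to error bounds for structured convex optimization problems,'' \emph{Math. Program.}, vol. 165, 2017.
\bibitem{anw} A. Agarwal, S. N. Negahban, and M. J. Wainwright, ``Fast global convergence of gradient methods for high-dimensional statistical recovery,'' \emph{Ann. Statist.}, vol. 40, 2012.
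\bibitem{brr} A. Balavoine, C. J. Rozell, and J. Romberg, ``Convergence speed of a dynamical system for sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{ors} S. Oymak, B. Recht, and M. Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' arXiv:1507.04793, 2015.
\bibitem{bm} M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wei, ``The Lasso with general Gaussian designs with applications to hypothesis testing,'' arXiv:2007.13716, 2020.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{ls} Y. Li and Y. Singer, ``The well tempered Lasso,'' arXiv:1806.03190, 2018.
\bibitem{cc} L. A. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}. Amer. Math. Soc., 1995.
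\bibitem{cfm} M. Celentano, Z. Fan, and S. Mei, ``Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization,'' \emph{Ann. Statist.}, vol. 51, 2023.
\bibitem{sst} A. Sankar, D. A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 28, 2006.
\bibitem{pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, 1955.
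\bibitem{krengel} U. Krengel, \emph{Ergodic Theorems}. de Gruyter, 1985.
\bibitem{aa} B. Abbas and H. Attouch, ``Dynamical systems and forward--backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator,'' \emph{Optimization}, vol. 64, 2015.
\end{thebibliography}

\end{document}
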